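# Asymptotic normality of the local linear mean residual life estimator up to the endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdous and Berred proved that their local linear estimator of the mean residual life function is asymptotically normal at a fixed interior point, under a third moment. We let both the point and the bandwidth vary with the sample size, and use a unimodal kernel with compact support. Among continuous distributions with finite variance, we characterize those for which normality holds whenever the expected number of observations beyond the smoothing window diverges. When the right endpoint is finite and known, we also characterize those for which it suffices to have a diverging expected number beyond the left edge of the window. In a max-domain of attraction, this second property holds exactly when the extreme value index is at most $-1/4$. For an index in $(-1/4,0]$ and a bandwidth that is not too small, the limit at the boundary is an explicit non-normal functional of a Poisson process.

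*MSC:* Primary 62G20; Secondary 62G05, 62G32, 60F05

*Keywords:* Mean residual life function; Local linear fitting; Boundary behaviour; Asymptotic normality; Extreme value index

## 1. Introduction

Consider a random variable $X$ with continuous distribution function $F$ and $EX^2<\infty$. Write $\bar F=1-F$ and $U=\sup\{x:F(x)<1\}$. The mean residual life (MRL) function and the residual variance are
$$e(u)=E(X-u\mid X>u),\qquad \sigma^2(u)=\operatorname{Var}(X\mid X>u),\qquad u<U,$$
and $e(u)=0$ for $u\ge U$. From a sample $X_1,\dots,X_n$ one forms the empirical MRL function
$$e_n(u)=\frac{\sum_i (X_i-u)\mathbb 1\{X_i>u\}}{\sum_i\mathbb 1\{X_i>u\}},$$
with the convention $0/0=0$.

Yang (1978) obtained a Gaussian limit for $e_n$ on compact intervals. Hall and Wellner (2017), under sufficient tail conditions, extended it to intervals $[0,b_n]$ with $n\bar F(b_n)\to\infty$. Csörgő and Zitikis (1996) treated the whole half-line with weights that damp the tail, and Das and Ghosh (2016) studied intermediate thresholds in a domain of attraction. Smooth estimators were proposed by Chaubey and Sen (1999), among others. Fauzi and Maesono (2020) proved normality of transformed kernel estimators at a fixed point, assuming a third moment and a smooth density. Moriyama (2024) computed mean squared errors at thresholds tending to infinity.

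To remove the boundary effect at a finite, known $U$, Abdous and Berred (2005) fitted a line to $e_n$ by kernel-weighted least squares on $(-\infty,U]$. With bandwidth $h$ and $\eta=\min\{1,(U-x)/h\}>-1$, the fitted value is
$$\hat a_{0n}(x)=\int w(u)e_n(u)\,du,\qquad w(u)=\frac1hW\Big(\frac{u-x}h,\eta\Big),$$
where
$$W(v,\eta)=\frac{\nu_2-v\nu_1}{\nu_0\nu_2-\nu_1^2}\,K(v)\mathbb 1_{[-1,\eta]}(v),\qquad \nu_i=\int_{-1}^\eta s^iK(s)\,ds .$$
Throughout, $K$ is a symmetric density on $[-1,1]$, continuous and positive on $(-1,1)$ and nonincreasing on $[0,1]$. We call $[x-h,x+h]$ the window. When $U<\infty$ we put $H(t)=\bar F(U-t)$.

Theorem 2.1 of Abdous and Berred gives consistency, including at the boundary points $x=U-\vartheta h$. Their Theorem 2.2 gives asymptotic normality when $E|X|^3<\infty$. Its proof divides by $\bar F(x+h)$ and applies to a fixed interior point, where no boundary correction takes place. We know of no limit law for windows containing the endpoint, and of no necessary conditions for normality. We provide both. In particular, their Theorem 2.2 does not extend to the boundary: for the Beta$(1,5)$ distribution, no bandwidth $h_n\to0$ yields a normal limit at $x=U$.

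Our criterion says that normality holds exactly when the largest observations are negligible. This principle, and the description of other limits by Poisson points, are familiar for sums and $L$-statistics; see Csörgő, Haeusler and Mason (1988) and Mason and Shorack (1992). Those results do not apply here, because $\hat a_{0n}$ is nonlinear in the order statistics and $w$ may change sign.

Section 2 states the main results. Section 3 draws consequences for the bandwidth, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Asymptotic properties of $\hat a_{0n}(x)$

A deterministic sequence $(x_n,h_n)$ is called *admissible* if $h_n\to0$, $\inf x_n>-\infty$ and $\inf\eta_n>-1$. Let $s_n^2=\operatorname{Var}\hat a_{0n}(x_n)$. As in Abdous and Berred (2005), *asymptotically normal* means that
$$\{\hat a_{0n}(x_n)-E\hat a_{0n}(x_n)\}/s_n\xrightarrow{d}N(0,1).$$
We write $a\asymp b$ when $a/b$ stays between two positive constants.

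Put $m_p(u)=E\{(X-u)^p\mid X>u\}$. We shall use two conditions.

**(C1)** For some $p>2$, $\ \limsup_{u\uparrow U}m_p(u)/\sigma^p(u)<\infty$.

**(C2)** Along the indices $n$ for which $\eta_n<1$, $\ nH(ch_n)\to\infty$ for every $c>0$.

Condition (C2) is void for windows that do not extend beyond $U$. Otherwise it says that the gap between the sample maximum and $U$ is $o_P(h_n)$.

Cut the line into the blocks $I_j=\{u:2^{j-1}<n\bar F(u)\le2^j\}$, $j\in\mathbb Z$, and set
$$b_j=2^{-|j|/2}\int_{I_j}|w|\,e\,du,\qquad B_n^2=\sum_jb_j^2,\qquad \rho_n=\frac1{B_n^2}\sum_j\frac{b_j^2}{1+2^j}.$$
Then $\rho_n\to0$ if and only if $B_n^{-2}\sum_{j\le J}b_j^2\to0$ for each fixed $J$.

**Theorem 2.1.** *Assume (C1), and let $(x_n,h_n)$ be admissible and satisfy (C2). Then $s_n\asymp B_n$ for large $n$, and $\hat a_{0n}(x_n)$ is asymptotically normal if and only if $\rho_n\to0$.*

The proof starts from a covariance estimate that remains valid beyond the range of the data. Let $\omega(u)=\min\{n\bar F(u),1/(n\bar F(u))\}^{1/2}$ and $\beta=1/2-1/p>0$.

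**Lemma 2.1.** *Assume (C1) and fix $u_0<U$. For $n\ge2$ and $u_0\le u\le v<U$,*
$$0\le\operatorname{Cov}(e_n(u),e_n(v))\le C\,e(u)e(v)\,\omega(u)\omega(v)\,\{\bar F(v)/\bar F(u)\}^\beta ,$$
*where $C$ depends only on $F$, $p$ and $u_0$. If $\bar F(v)\ge\bar F(u)/2$, the upper bound is also a lower bound, up to a positive constant.*

The next theorem does not assume (C1) in advance. It involves a third condition, for $U<\infty$.

**(C3)** $\displaystyle\lim_{\lambda\to\infty}\ \liminf_{t\downarrow0}\int_1^\lambda\frac{H(t)}{H(ty)}\,y^3\,dy=\infty.$

**Theorem 2.2.** *Let $F$ be continuous with $EX^2<\infty$.*

*(i) At a fixed $x<U$, the estimator is asymptotically normal for every $h_n\to0$. Along any admissible sequence, asymptotic normality requires $n\bar F(x_n-h_n)\to\infty$.*

*(ii) The estimator is asymptotically normal along every admissible sequence with $n\bar F(x_n+h_n)\to\infty$ if and only if (C1) holds.*

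*(iii) Let $U<\infty$. The estimator is asymptotically normal along every admissible sequence with $n\bar F(x_n-h_n)\to\infty$ if and only if (C1) and (C3) hold. If (C1) holds and (C3) fails, then for each $\vartheta\in(-1,1)$ there is a bandwidth satisfying (C2) for which normality fails at $x_n=U-\vartheta h_n$.*

The first assertion of (i) removes the third moment of Abdous and Berred. It is included for completeness, since it is essentially contained in Yang's theorem.

Write $F\in\mathcal D(\gamma)$ if $F$ is in the max-domain of attraction with extreme value index $\gamma$.

**Corollary 2.1.** *Let $F\in\mathcal D(\gamma)$ with $\gamma<1/2$, and let $(x_n,h_n)$ be admissible. Then (C1) holds, and:*

*(i) If $\gamma\le-1/4$, asymptotic normality is equivalent to $n\bar F(x_n-h_n)\to\infty$.*

*(ii) Suppose $x_n+h_n\le U$, and $K(v)\asymp(1-|v|)^\kappa$ on $(-1,1)$ for some $\kappa\ge0$. Asymptotic normality is equivalent to $n\bar F(x_n-h_n)\to\infty$ if $\gamma\le-1/(4+2\kappa)$, and to $n\bar F(x_n+h_n)\to\infty$ if $\gamma>-1/(4+2\kappa)$.*

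It remains to describe the boundary when $\gamma>-1/4$. A finite endpoint forces $\gamma\le0$. Let $N$ be a unit Poisson process, and put
$$Q_J=\iint_{0<s<t<2^J}\frac{N(s)}{N(t)}\,(st)^{-\gamma-1}\,ds\,dt .$$

**Theorem 2.3.** *Let $U<\infty$ and $F\in\mathcal D(\gamma)$ with $-1/4<\gamma\le0$. Let $x_n=U-\vartheta h_n$ with $|\vartheta|<1$, where $h_n\to0$ satisfies (C2). Choose $u_n$ with $n\bar F(u_n)=1$, and put $a_n=(1-\gamma)e(u_n)$. Then $Q_J-EQ_J$ has an $L^2$ limit $\Xi_\gamma$ as $J\to\infty$, and*
$$\frac{h_n}{W(\vartheta,\vartheta)\,a_n^2}\,\{\hat a_{0n}(x_n)-E\hat a_{0n}(x_n)\}\xrightarrow{d}\Xi_\gamma ,$$
*with convergence of variances. The law of $\Xi_\gamma$ is neither degenerate nor normal.*

By convergence of types, no other centring or scaling produces a normal limit in this situation.

We do not treat an estimated endpoint or a data-driven bandwidth. Theorem 2.1 also leaves open individual sequences that violate (C2) although $n\bar F(x_n-h_n)\to\infty$. These can occur only when $H(2t)/H(t)$ is unbounded, and they do not affect Theorem 2.2.

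## 3. Choice of the smoothing parameter near the endpoint

For a tail of power type, the results above give the usable bandwidths explicitly.

**Proposition 3.1.** *Let $U<\infty$ and $H(t)\asymp t^\alpha$ as $t\downarrow0$, with $\alpha>0$. Then (C1) holds, and (C3) holds if and only if $\alpha\le4$. Let $x_n=U-\vartheta h_n$ with $|\vartheta|<1$, $h_n\to0$ and $nh_n^\alpha\to\infty$. Then*
$$s_n^2\asymp\begin{cases}n^{-1}h_n^{2-\alpha},&\alpha<4,\\ n^{-1}h_n^{-2}\log(nh_n^4),&\alpha=4,\\ n^{-4/\alpha}h_n^{-2},&\alpha>4,\end{cases}$$
*and the estimator is asymptotically normal if and only if $\alpha\le4$.*

*If moreover $\alpha\le4$, $\vartheta\ge0$, $e''$ exists and is bounded to the left of $U$, and $nh_n^{\alpha+2}\to0$, then $\{\hat a_{0n}(x_n)-e(x_n)\}/s_n\xrightarrow{d}N(0,1)$.*

Abdous and Berred found that the optimal interior bandwidth is of order $n^{-1/3}$. This lies in the range $n^{-1/\alpha}\ll h_n\ll n^{-1/(\alpha+2)}$ precisely when $1<\alpha<3$. For $\alpha\ge3$ it keeps $n\bar F(x_n-h_n)$ bounded at the boundary, so normality fails there.

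## 4. Examples

We use the Epanechnikov kernel, for which $\kappa=1$, and admissible sequences.

*Beta distributions.* The Beta$(a,\alpha)$ law has $\gamma=-1/\alpha$. For $\alpha\le4$, which includes the uniform law, normality is equivalent to $n\bar F(x_n-h_n)\to\infty$ at all points. For $\alpha>4$, it fails at $U-\vartheta h_n$, $|\vartheta|<1$, for every bandwidth. At $x_n=U-h_n$ the weight vanishes at the endpoint, and the critical value of $\alpha$ moves from 4 to 6.

*Unbounded support.* The exponential, Maxwell, truncated normal and lognormal models simulated by Abdous and Berred have $\gamma=0$. For each of them, normality is equivalent to $n\bar F(x_n+h_n)\to\infty$. Their Pareto model has infinite variance and is not covered.

*No domain of attraction.* The Cantor distribution has $H(t)\asymp t^{\log2/\log3}$, so normality holds whenever $n\bar F(x_n-h_n)\to\infty$. On the other hand, if $H(t)=1/(1-\log t)$ for $0<t\le1$, then $\sigma(u)=o(e(u))$ and (C1) fails. This bounded variable therefore admits windows with $n\bar F(x_n+h_n)\to\infty$ along which the estimator is not asymptotically normal.

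## 5. Proofs

Write $S=\bar F$ and $q(u)=nS(u)$, and drop the index $n$ from $x,h,\eta,B$. All points considered lie in $[u_0,U)$, where $u_0\le\inf(x_n-h_n)$. The letters $c,C$ denote positive constants independent of $n$.

Put $V(u)=u+e(u)$, $Y(u)=\sum_i\mathbb 1\{X_i>u\}$ and $A(u)=\sum_i(X_i-V(u))\mathbb 1\{X_i>u\}$. Then
$$e_n(u)=e(u)\mathbb 1\{Y(u)>0\}+A(u)/Y(u).\tag{5.1}$$
Let $\mathcal F_v$ record, for each $i$, whether $X_i>v$ and, if not, the value of $X_i$. For $u\le v$, the variables $Y(u)$, $Y(v)$ and $A(u)-A(v)$ are $\mathcal F_v$-measurable. Hence
$$E(A(v)\mid\mathcal F_v)=0,\qquad E(A(u)A(v)\mid\mathcal F_v)=Y(v)\sigma^2(v).\tag{5.2}$$
This is the sample form of the reverse martingale property noted by Hall and Wellner (2017). We also use the classical identity (Pyke, 1965; Hall and Wellner, 1981)
$$D(u):=S(u)\sigma^2(u)=\int_u^Ue^2\,dF.\tag{5.3}$$
It follows on differentiating $D=\int_u^Uy^2\,dF(y)-SV^2$, since $dV=e\,dF/S$.

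If $b$ is the right end of $I_j$, Markov's inequality gives $e(u)\ge(b-u)/2$ on $I_j$. So every interval $\Delta\subset I_j$ satisfies
$$|\Delta|\le2\sup_\Delta e,\qquad\int_\Delta e\,du\ge|\Delta|^2/4.\tag{5.4}$$

**Lemma 5.1.** *Under (C1), $e\asymp\sigma\asymp m_p^{1/p}$ on $[u_0,U)$, and for $u\le v$,*
$$v-u+e(v)\le Ce(u)\Big(\frac{S(u)}{S(v)}\Big)^{1/p},\qquad e(v)\ge c\,e(u)\Big(\frac{S(v)}{S(u)}\Big)^{C}.$$
*Consequently $e(u)$, and $U-u$ if $U<\infty$, vary by a bounded factor over any bounded number of consecutive blocks.*

**Proof.** By continuity, $e\le m_p^{1/p}\le C\sigma$ on $[u_0,U)$. With $\theta=(p-2)/(p-1)$, Hölder's inequality gives $\sigma^2\le m_2\le e^\theta m_p^{1-\theta}\le Ce^\theta\sigma^{2-\theta}$. Thus $\sigma\le Ce$.

Next, $v-u+e(v)=E(X-u\mid X>v)\le\{S(u)m_p(u)/S(v)\}^{1/p}$, which is the first inequality. By (5.3), $-d\log D=(e^2/\sigma^2)\,dF/S\le C\,dF/S$, and integration gives the second. Finally, if $S(u)/S(v)$ is bounded, then $v-u\le Ce(v)\le C(U-v)$. □

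**Proof of Lemma 2.1.** Write $q_u=q(u)$ and $Y_u=Y(u)$. From (5.1) and (5.2),
$$\begin{aligned}\operatorname{Cov}(e_n(u),e_n(v))={}&\sigma^2(v)\,E\frac{\mathbb 1\{Y_v>0\}}{Y_u}+e(u)e(v)F^n(u)(1-F^n(v))\\&+e(v)(V(v)-V(u))\,S(v)\frac{F^n(v)-F^n(u)}{F(v)-F(u)} .\end{aligned}\tag{5.5}$$
The last term, read as zero if $F(u)=F(v)$, is the covariance of $A(u)/Y_u$ with $e(v)\mathbb 1\{Y_v>0\}$. To compute it, note that on $\{Y_u>0=Y_v\}$ the mean of $A(u)/Y_u$ is $-S(v)(V(v)-V(u))/(F(v)-F(u))$. Formula (5.5) is a form of Lemma 2.1 of Abdous and Berred (2005) in which all three terms are nonnegative.

Put $r=\min(1,q_v)/\max(1,q_u)=\omega(u)\omega(v)(q_v/q_u)^{1/2}$. We have three bounds.

- The expectation in (5.5) is at most $E\{2/(1+Y_u)\}\le2/q_u$, and at most $E(Y_v/Y_u)\le(q_v/q_u)\min(1,q_u)$. So it is at most $2r$.
- $F^n(u)(1-F^n(v))\le r$.
- The product of $S(v)$ and the last quotient is at most $q_vF^{n-1}(v)$. When $q_v\le q_u/2$, it is also at most $2q_vF^n(v)/q_u$. So it is at most $Cr$.

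By Lemma 5.1, each remaining factor in (5.5) is at most $Ce(u)e(v)(q_u/q_v)^{1/p}$. This proves the upper bound.

If $q_v\ge q_u/2$, the expectation in (5.5) is at least $\frac12E(\mathbb 1\{Y_u>0\}/Y_u)$. By the Cauchy–Schwarz inequality, this is at least $P(Y_u>0)^2/(2q_u)\ge c\,\omega^2(u)$. □

For a bounded function $g$ supported in the window, put $T(g)=\int ge_n\,du$, and define $b_j(g)$ and $B(g)$ with $g$ in place of $w$. Under (C1), Lemma 2.1 gives
$$|\operatorname{Cov}(T(g_1),T(g_2))|\le C\sum_{j,l}2^{-\beta|j-l|}b_j(g_1)b_l(g_2).\tag{5.6}$$
Hence $\operatorname{Var}T(g)\le CB(g)^2$. If $g\ge0$, keeping only pairs of points in the same block gives $\operatorname{Var}T(g)\ge cB(g)^2$.

**Lemma 5.2.** *Assume (C1), and let $g$ vanish outside $\{q>2^M\}$, where $M\ge0$. Write $L(g)=\int gA/q\,du=\sum_i\psi(X_i)$ and $G(t)=\int_{-\infty}^tg/q\,du$. Then*
$$\|T(g)-ET(g)-L(g)\|_2\le C2^{-M/2}B(g),\qquad (nE|\psi(X)|^p)^{1/p}\le C2^{-\beta M}B(g),$$
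*and $\operatorname{Var}L(g)=n\int G^2e^2\,dF$.*

**Proof.** Let $\zeta=\mathbb 1\{Y>0\}/Y-1/q$. By (5.1),
$$T(g)-\int ge-L(g)=\int g\zeta A-\int ge\,\mathbb 1\{Y=0\}.$$
For $q\ge1$ we have $E\zeta^2\le Cq^{-3}$, as one sees by splitting at $Y=q/2$ and using $P(Y<q/2)\le\exp(-q/8)$. Also $E(\zeta Y)^2\le E(1-Y/q)^2\le1/q$. By (5.2) and the Cauchy–Schwarz and Minkowski inequalities,
$$\Big\|T(g)-\int ge-L(g)\Big\|_2\le C\Big(\iint_{u<v}\frac{|g(u)g(v)|\sigma^2(v)}{q_u^{3/2}q_v^{1/2}}\Big)^{1/2}+\int|g|\,e\exp(-q/2).\tag{5.7}$$
This does not use (C1). Under (C1), $\sigma^2(v)/q_u\le Ce(u)e(v)(q_uq_v)^{-1/2}(q_v/q_u)^\beta$, so
$$\iint_{u<v}|g(u)g(v)|\,\sigma^2(v)/q_u\le CB(g)^2.\tag{5.8}$$
Both terms in (5.7) are therefore at most $C2^{-M/2}B(g)$, and centring does not increase the norm.

Minkowski's inequality also gives
$$n^{1/p}\|\psi(X)\|_p\le C\int|g|\,e\,q^{1/p-1}\le C\sum_{j>M}2^{-\beta j}b_j(g).$$
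The variance formula follows from $E\{A(u)A(v)\}=nD(v)$ for $u\le v$, (5.3) and Fubini's theorem. □

The next lemma is the key to necessity. It shows that a contribution carried by finitely many blocks has a lower tail lighter than any normal tail.

**Lemma 5.3.** *Assume (C1). Let $g\ge0$, and let $J\ge1$ be an integer with $\lambda=2^J<q(u_0)$. Put $\varepsilon_J(g)=2^{-J/4}B(g)+(\sum_{j>J/2}b_j(g)^2)^{1/2}$. Then, with $C$ independent of $J$,*
$$P\{T(g)-ET(g)<-C\sqrt\lambda\,\varepsilon_J(g)\}\le\exp(-\lambda).$$

**Proof.** Let $z$ be the left end of $I_J$, so that $q(z)=\lambda$. A tilde denotes a quantity computed from the variables $\min(X_i,z)$. For $u<z$, the count $Y(u)$ is unchanged and $\tilde e_n(u)\le e_n(u)$. Hence $T(g)\ge\int_{u<z}g\tilde e_n$. Put $B_*=(\sum_{j>J}b_j(g)^2)^{1/2}$ and
$$\chi=\int_{u<z}g\,e\,(q/\lambda)^{1/p}q^{-1}\,du\le C\lambda^{-1/2}\sum_{j>J}2^{-\beta(j-J)}b_j(g)\le C\lambda^{-1/2}B_*.$$
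We have $e(u)-\tilde e(u)=\lambda e(z)/q(u)$ and $Ee_n\le e\min(1,q)$. By Lemma 5.1,
$$ET(g)-\int_{u<z}g\tilde e\le C\lambda\chi+C\sum_{j\le J}2^{j/2}b_j(g)\le C\sqrt\lambda\,\varepsilon_J(g).$$
By Markov's inequality, it now suffices to show that
$$\Big\|\int_{u<z}g(\tilde e_n-\tilde e)\Big\|_\lambda\le C\sqrt\lambda\,B_*.\tag{5.9}$$

We use Bernstein's inequality in moment form. A sum of independent centred variables, each bounded by $b$ and with total variance $\tau^2$, has $L^r$ norm at most $C(\tau\sqrt r+br)$ for $r\ge1$.

Write $\tilde e_n-\tilde e=\tilde A/q+R$. The summands of $\tilde A(u)$ are bounded by $z-u\le Ce(u)(q/\lambda)^{1/p}$, and truncation does not increase residual variances. Thus $\int_{u<z}g\tilde A/q$ has summands bounded by $C\chi$. Its variance is at most $CB_*^2$, by (5.8). Its $L^\lambda$ norm is therefore at most $C\sqrt\lambda B_*$.

Since $q\ge\lambda$ for $u<z$, Bernstein's inequality also gives $\|\tilde A\|_{2\lambda}\le Ce\sqrt{\lambda q}$ and $\|Y-q\|_{2\lambda}\le C\sqrt{\lambda q}$. On $\{Y\ge q/2\}$ we have $|R|\le2|\tilde A||Y-q|/q^2$. On the complement, $|R|\le2(z-u)$. Therefore
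$$\|R(u)\|_\lambda\le Ce(u)\{\lambda/q+(q/\lambda)^{1/p}\exp(-q/(8\lambda))\}\le Ce(u)\lambda/q .$$
So $\|\int_{u<z}gR\|_\lambda\le C\lambda\chi$, and (5.9) follows. □

**Proof of Theorem 2.1.** *Step 1: the weights.* If $\eta=1$, then $W(\cdot,\eta)=K$. In general $\nu_2-\eta\nu_1>0$. For $\eta\le0$ this quantity equals $\int_{-1}^\eta s(s-\eta)K(s)\,ds$, and for $\eta>0$ we have $\nu_1\le0$.

Since $\inf\eta_n>-1$, compactness gives $|w|\le C/h$. It also gives $\delta\in(0,1)$ with $\eta-\delta\ge-1+\delta$ such that, when $U<\infty$,
$$w(u)\asymp h^{-1}K((u-x)/h),\qquad U-\delta h\le u<U.\tag{5.10}$$
If $\eta<1$, let $I_k$ be the block containing $U-\delta h$. If $\eta=1$, put $k=\infty$. By (C2), $k\to\infty$. The negative part $w^-$ vanishes on the blocks with $j<k$.

Take any integers $M=M_n\to\infty$ with $k-M\to\infty$. Set $w''=w\mathbb 1\{q\le2^M\}$, which is nonnegative for large $n$, and $w'=w-w''$. The covariance of $T(w'')$ with $T((w')^+)$ is nonnegative. By (5.6), its covariance with $T(w^-)$ is $o(B^2)$. Hence
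$$s_n^2\ge\operatorname{Var}T(w')+\operatorname{Var}T(w'')-o(B^2).\tag{5.11}$$
By Lemma 5.2 and Lyapunov's theorem, $\{T(w')-ET(w')\}/B$ converges to $N(0,\theta)$ along any subsequence on which its variance converges to $\theta\ge0$.

*Step 2: the variance.* Only $s_n\ge cB$ for $\eta<1$ needs proof. In that case $e\le2h$ on the window, so $B(w^-)\le Ch2^{-k/2}$.

Let $z$ be the left end of $I_{k-2}$, and $\Delta=[z,(z+U)/2]$. Lemma 5.1 gives $U-z\ge ch$. So $|\Delta|\ge ch$, and $w\ge c/h$ on $\Delta$ by (5.10). Since $\sum_{l\le k-2}|I_l\cap\Delta|=|\Delta|$, some $l\le k-2$ satisfies $|I_l\cap\Delta|\ge ch2^{(l-k)/4}$. By (C2), $l\to\infty$. By (5.4),
$$b_l\ge ch2^{-k/2}\ge cB(w^-).$$

Take $M=\lfloor l/2\rfloor$, and let $G$ correspond to $w'$ as in Lemma 5.2. The function $G$ is nondecreasing on $I_{l+1}\cup I_l\cup I_{l-1}$, and increases by at least $2^{-l}\int_{I_l}w$ across $I_l$. Hence $|G|\ge2^{-l-1}\int_{I_l}w$ throughout one of the blocks $I_{l\pm1}$. Each of these blocks has probability at least $2^{l-2}/n$. Lemmas 5.1 and 5.2 give $\operatorname{Var}L(w')\ge cb_l^2$.

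By (5.11), $B(w^-)\le Cs_n+o(B)$. Therefore
$$B\le B(w^+)+B(w^-)\le C\{\operatorname{Var}T(w^+)\}^{1/2}+B(w^-)\le Cs_n+CB(w^-)\le Cs_n+o(B).$$

*Step 3: sufficiency.* If $\rho_n\to0$, choose $M$ so that also $2^M\rho_n\to0$. Then $B(w'')=o(B)$, so $T(w'')$ is negligible. Steps 1 and 2 give asymptotic normality.

*Step 4: necessity.* Suppose that normality holds and $\rho_n\not\to0$. Pass to a subsequence on which $\rho_n\ge c$ and
$$f(J)=\lim_nB^{-2}\sum_{j\le J}b_j^2$$
exists for every $J$. Then $f(J)$ increases to some $\tau>0$. Choose $M\to\infty$ so slowly that also $B(w'')^2/B^2\to\tau$.

Since $w''\ge0$, we have $\operatorname{Var}T(w'')\ge c\tau B^2$. By (5.11), along a further subsequence, $\operatorname{Var}T(w')/s_n^2\to\theta<1$. Moreover,
$$\limsup_n\varepsilon_J(w'')/B\le2^{-J/4}+\{\tau-f(\lfloor J/2\rfloor)\}^{1/2}\to0\qquad(J\to\infty).$$
Fix $\epsilon\in(0,1)$ with $(1-\epsilon)^2>\theta$, and put $y=2^{J/2}$. For large $J$, Lemma 5.3 yields
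$$\limsup_nP\{T(w'')-ET(w'')<-\epsilon ys_n\}\le\exp(-y^2).$$
With $Z$ standard normal, it follows that
$$P(Z<-y)\le P\{\sqrt\theta\,Z\le-(1-\epsilon)y\}+\exp(-y^2).$$
This is false for large $y$, because $\log P(Z<-y)\sim-y^2/2$. □

**Proof of Theorem 2.2.** (i) At a fixed $x<U$, the right-hand side of (5.7) with $g=w$ is $O(1/n)$. By dominated convergence, $n\psi(X)\to(X-V(x))\mathbb 1\{X>x\}/S(x)$ in $L^2$. The central limit theorem gives the first assertion.

For the second, $P(\hat a_{0n}=0)\ge F^n(x-h)$. If $q(x-h)$ is bounded along a subsequence, this atom has mass bounded away from zero. That excludes a continuous limit law.

(ii) If (C1) holds and $q(x+h)\to\infty$, then $\eta=1$ eventually and $\rho_n\le1/(1+q(x+h))\to0$. Theorem 2.1 applies.

Conversely, assume the stated property. For fixed $n$ and $u$, we have $\hat a_{0n}(u)\to e_n(u)$ in $L^2$ as $h\to0$. Taking $h$ small enough, we see that the standardized version $Z$ of $e_n(u)$ tends to $N(0,1)$ along any sequence of pairs $(n,u)$ with $q(u)\to\infty$. Here we may pass to a subsequence on which $n$ increases, and use $u=u_0$ for the missing sample sizes. By (5.5),
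$$\operatorname{Var}e_n(u)=\sigma^2(u)\pi+e^2(u)F^n(u)(1-F^n(u)),\qquad\pi=E\frac{\mathbb 1\{Y(u)>0\}}{Y(u)},$$
and $\pi\asymp1/q(u)$ when $q(u)\ge1$.

We first show that $e\le C\sigma$. Otherwise $e(u)/\sigma(u)\to\infty$ along a sequence $u\uparrow U$. Choose $n$ so that $q(u)\to\infty$ slowly enough that $e^2F^n/\sigma^2\to\infty$. On $\{Y>0\}$ we have $e_n-Ee_n=A/Y+eF^n$. Its $L^2$ norm is at most $\sigma+eF^n=o(\{\operatorname{Var}e_n\}^{1/2})$. Hence $Z\to0$ in probability, a contradiction.

Next, take any sequence of pairs $u<v$ with $S(v)/S(u)\to0$. Choose $n$ so that $q(u)\to\infty$ and $q(v)\to0$. Then $\operatorname{Var}e_n(u)\le C\sigma^2(u)\pi$. The variables $Z^2$ are uniformly integrable, because $Z$ tends to $N(0,1)$ and $EZ^2=1$. So $E(Z^2;Y(v)>0)\to0$. But conditioning on $\mathcal F_v$ gives
$$E\{(e_n(u)-Ee_n(u))^2;\,Y(v)>0\}\ge\sigma^2(v)\,E\frac{Y(v)}{Y(u)^2}=\sigma^2(v)\frac{S(v)}{S(u)}\,\pi .$$
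Therefore $D(v)/D(u)\to0$.

There is thus $\theta\in(0,1/2)$ such that $S(v)=\theta S(u)$ implies $D(v)\le D(u)/2$. We finish with the usual iteration behind reverse Hölder inequalities. Let $t_0=u$ and $S(t_i)=\theta^iS(u)$. Then
$$t_{i+1}-t_i\le e(t_i)/\theta\le C(2\theta)^{-i/2}\sigma(u),$$
and hence
$$m_p(u)\le\sum_{i\ge0}\theta^i(t_{i+1}-u)^p\le C\sigma^p(u)\sum_{i\ge0}\{\theta(2\theta)^{-p/2}\}^i.$$
The ratio of this series is $1/2$ at $p=2$. It therefore converges for some $p>2$, which proves (C1).

(iii) *Sufficiency.* Assume (C1) and (C3). The integral in (C3) is at most $4+\lambda^4H(t)/(4H(2t))$. Hence $H$ is doubling, that is, $H(2t)\le CH(t)$. In particular, $q(x-h)\to\infty$ implies (C2).

We need a lower bound for $B$. Suppose that $H$ is doubling, $nH(t)\ge1$, and $w(U-y)\ge m(y/t)^\kappa$ for $t\le y\le\delta h$. Each interval $[U-2^{i+1}t,U-2^it]$ meets a bounded number of blocks, so it shares a fixed fraction of its length with one of them. Apply (5.4) to these pieces, and use that the square of a sum of nonnegative terms dominates the sum of their squares. This gives
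$$B^2\ge\frac{c\,m^2t^4}{nH(t)}\int_1^{\delta h/(2t)}\frac{H(t)}{H(ty)}\,y^{3+2\kappa}\,dy.\tag{5.12}$$

Fix $J\ge1$, and let $U-t$ be the left end of $I_J$. Then $nH(t)=2^J$ and $t\to0$. If $x+h\le U-t$, then $\sum_{j\le J}b_j^2=0$. Along the remaining indices, $H(t+2h)/H(t)\ge2^{-J}q(x-h)\to\infty$. By doubling, $h/t\to\infty$.

Put $\bar w=\sup_{[U-t,U)}w$. Since $e(u)\le U-u$, we have $\sum_{j\le J}b_j^2\le\bar w^2t^4$. By (5.10) and the unimodality of $K$, $w\ge c\bar w$ on $[U-\delta h,U-t]$. Now (5.12) with $\kappa=0$, together with (C3), shows that $\sum_{j\le J}b_j^2=o(B^2)$. Thus $\rho_n\to0$, and Theorem 2.1 applies.

*Necessity.* Part (ii) gives (C1). Suppose that (C1) holds and (C3) fails, and fix $\vartheta\in(-1,1)$. There are a constant $\Lambda$ and a sequence of pairs $(\lambda,t)$ with
$$\lambda\to\infty,\qquad\lambda t\to0,\qquad\int_1^\lambda\frac{H(t)}{H(ty)}\,y^3\,dy\le\Lambda .$$
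Set $h=\lambda t/(1+\vartheta)$, $x=U-\vartheta h$ and $n_0=\lceil1/H(t)\rceil$. The intervals
$$\Delta_r=\{u\ge U-t:\ 2^{-r}<n_0S(u)\le2^{1-r}\},\qquad r\ge0,$$
partition $[U-t,U)$. Their lengths sum to $t$. By (5.4), for a small absolute constant $c_0$ there is a first index $i$ with $\int_{\Delta_i}e\ge c_0t^22^{-i/4}$. Take $n=2^in_0$, so that $\Delta_r\subset I_{1+i-r}$.

For $1<y\le\lambda$, monotonicity of $H$ gives $nH(ty)\ge H(ty)/H(t)\ge(y^4-1)/(4\Lambda)$. So (C2) holds. Since $w\asymp1/h$ on $[U-t,U)$, we have $b_1\ge ch^{-1}t^22^{-i/4}$.

For any interval $\Delta\subset I_j$,
$$2^{-j}\Big(\int_\Delta e\,du\Big)^2\le2^{-j}\Big(\int_\Delta(U-u)\,du\Big)^2\le\int_\Delta\frac{(U-u)^3}{q(u)}\,du.\tag{5.13}$$
Use this to the left of $U-t$, and the minimality of $i$ to the right. We obtain
$$\sum_{j\ge2}b_j^2\le\frac{Ct^4}{h^2}\Big(\Lambda2^{-i}+\sum_{r<i}2^{r-i}2^{-r/2}\Big)\le\frac{Ct^4}{h^2}\,2^{-i/2}\le Cb_1^2.$$
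Hence $\rho_n\ge c$ along this sequence. Thin it so that $n$ increases, and complete it with any bandwidths satisfying (C2). By Theorem 2.1, normality fails. □

**Proof of Corollary 2.1.** We use the following standard facts (Balkema and de Haan, 1974; de Haan and Ferreira, 2006, Chapter 1 and Appendix B). If $F\in\mathcal D(\gamma)$, there is a function $a$, regularly varying with index $\gamma$, with this property. As $u\uparrow U$, the conditional law of $(X-u)/a(1/S(u))$ given $X>u$ tends to the generalized Pareto law of index $\gamma$, and its moments of order $r>0$ converge whenever $r\gamma<1$. If $\gamma<0$, then $U<\infty$ and $H$ is regularly varying at zero with index $\alpha=-1/\gamma$.

For $\gamma<1/2$ these facts give (C1), and $a_n=(1-\gamma)e(u_n)\sim a(n)$. Each fixed block has length of order $a_n$, and $e\asymp a_n$ on it. Potter's bounds give, for every $\epsilon>0$,
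$$\sup_{I_j\cap[u_0,U)}e\le C_\epsilon\,a_n2^{-\gamma j+\epsilon|j|}.\tag{5.14}$$

(i) As $t\downarrow0$, the integral in (C3) tends to $\int_1^\lambda y^{3-\alpha}dy$. This is unbounded in $\lambda$ for $\alpha\le4$, so Theorem 2.2 applies.

(ii) Here $w(u)\asymp h^{-1-\kappa}d(u)^\kappa$ in the window, where $d(u)$ is the distance from $u$ to the nearer edge.

Suppose first that $\gamma\le-1/(4+2\kappa)$ and $q(x-h)\to\infty$. Repeat the sufficiency argument for Theorem 2.2(iii). With $s=U-x-h\in[0,t)$, we have $d(U-y)=y-s\ge(t-s)y/t$ for $t\le y\le\delta h$. So $w(U-y)\ge c\bar w(y/t)^\kappa$, and (5.12) applies with this $\kappa$. Since $\int_1^\infty y^{3+2\kappa-\alpha}dy=\infty$, we get $\rho_n\to0$. The converse is Theorem 2.2(i).

Now let $\gamma>-1/(4+2\kappa)$. Sufficiency is Theorem 2.2(ii). For necessity, suppose that $q(x+h)\le2^{J-2}$ along a subsequence, for some fixed $J\ge2$. We may assume $q(x-h)\to\infty$. Then $I_{J+1},I_J,I_{J-1}$ eventually lie in the window. If $z$ is the left end of $I_J$, it follows that $d\asymp d(z)\ge ca_n$ on $I_J$, and $b_J\ge c\,w(z)a_n^2$.

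Put $\gamma_-=\max(-\gamma,0)$. For $u\in I_j$ with $j>J$, (5.4) and (5.14) give $e(u)+z-u\le Ca_n2^{(\gamma_-+\epsilon)j}$. Since $d(u)\le d(z)+z-u$,
$$b_j\le C\,w(z)a_n^2\,2^{\{(2+\kappa)(\gamma_-+\epsilon)-1/2\}j}.$$
The exponent is negative for small $\epsilon$. So $\sum_{j>J}b_j^2\le Cb_J^2$ and $\rho_n\not\to0$. □

**Proof of Theorem 2.3.** Let $z_J$ be the left end of $I_J$. By (C2), $(U-z_J)/h\to0$ for fixed $J$. Hence $hw\to W(\vartheta,\vartheta)>0$ uniformly on $[z_J,U)$. Since $|\gamma|<1/4$, (5.4) and (5.14) give
$$b_j\le Ch^{-1}a_n^2\,2^{-c|j|},\qquad b_0\ge ch^{-1}a_n^2.\tag{5.15}$$

Let $\Gamma_i$ be the jump times of $N$. The number of exceedances of $z_J$ is asymptotically Poisson with mean $2^J$. Given this number, the excesses are independent and asymptotically generalized Pareto. So the exceedances, centred at $u_n$ and divided by $a_n$, converge in law to the points $(\Gamma_i^{-\gamma}-1)/\gamma$ with $\Gamma_i<2^J$. For $\gamma=0$ these points are $-\log\Gamma_i$.

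The integral $\int_z^\infty e_n$ is a continuous function of $z$ and the observations. It equals $\iint_{z<u<v}Y(v)/Y(u)\,du\,dv$. The substitution $u=u_n+a_n(t^{-\gamma}-1)/\gamma$, and the same for $v$, yields
$$a_n^{-2}\int_{z_J}^Ue_n\,du\xrightarrow{d}Q_J,$$
jointly for finitely many $J$.

This integral is at most $\frac12\max_i(X_i-z_J)_+^2$, and $E\max_i(X_i-z_J)_+^8\le2^Jm_8(z_J)=O(a_n^8)$. So first and second moments converge too. The same limits hold for $h\,T(w\mathbb 1_{[z_J,U)})/(W(\vartheta,\vartheta)a_n^2)$.

By (5.6) and (5.15), any collection of blocks with $j>J$ contributes at most $C2^{-cJ}$ to the $L^2$ norm of the centred and rescaled estimator, uniformly in $n$. Letting $n\to\infty$ shows that $Q_J-EQ_J$ is Cauchy in $L^2$. Letting $J\to\infty$ then gives convergence in law to $\Xi_\gamma$, with convergence of variances.

Finally, Theorem 2.1 and (5.15) give $s_n\asymp a_n^2/h$ and $\rho_n\ge c$. The first shows that $\Xi_\gamma$ is nondegenerate. The second shows that the standardized estimator is not asymptotically normal, so $\Xi_\gamma$ is not normal. □

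**Proof of Proposition 3.1.** Fix a small $\epsilon>0$. Given $X>U-t$, both $\{X>U-\epsilon t\}$ and $\{X\le U-2\epsilon t\}$ have probability bounded below. So $\sigma(U-t)\ge ct$, while $m_p(U-t)\le t^p$. This proves (C1). The assertion about (C3) follows from $H(t)/H(ty)\asymp y^{-\alpha}$. Also, $H$ is doubling and (C2) holds.

Let $U-t$ be the left end of $I_0$, so that $t\asymp n^{-1/\alpha}$. By (5.10), $w\asymp1/h$ on $[U-\delta h,U)$. The interval $[U-t,U-t/2]$ meets boundedly many blocks, so (5.4) and $e(u)\le U-u$ give $\sum_{j\le0}b_j^2\asymp t^4/h^2$. Combining this with (5.12) and (5.13),
$$B^2\asymp\frac{t^4}{h^2}\int_1^{h/t}y^{3-\alpha}\,dy .$$
This gives the three orders for $s_n^2$. For $\alpha>4$ it gives $\rho_n\ge c$, so normality fails. For $\alpha\le4$, Theorem 2.2(iii) applies.

For the last assertion, (5.1) gives $Ee_n=e(1-F^n)$. Since $w$ reproduces linear functions, $\int we-e(x)=O(h^2)$, which is $o(s_n)$ when $nh^{\alpha+2}\to0$. The remaining bias satisfies
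$$\Big|\int weF^n\Big|\le\frac Ch\int_0^\infty y\exp(-cny^\alpha)\,dy=O(t^2/h),$$
and this is $o(s_n)$ for $\alpha\le4$. □
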